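\documentclass[10pt,a4paper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\allowdisplaybreaks

\begin{document}

\title{Polynomial-Time Optimality of Complex Bayesian Approximate Message
Passing for Finely Quantized Log-Concave Priors under Subexponential LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an efficient algorithm can beat \textit{complex
Bayesian approximate message passing} (CB-AMP) in recovering $N$ i.i.d.
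symbols from $\alpha N$ i.i.d. complex Gaussian measurements. Assuming that
\textit{learning with errors} (LWE) is subexponentially hard, we prove two
negative answers. First, let the prior be a compactly supported log-concave
density quantized with step at most $(\log N)^{-\kappa}$, for a suitable
constant $\kappa$. Square QAM of sufficiently high polylogarithmic order is
an example. If $\alpha<1$ and the noise vanishes at most polynomially fast,
then the least mean square error achievable in polynomial time is exactly
the positive fixed point of state evolution. Exhaustive search can have
vanishing error in the same regime. Second, for each $\rho\in(0,1]$ we
construct a singular $\rho$-sparse prior, independent of $N$, that can be
recovered from noiseless measurements at every $\alpha>0$, while both the
CB-AMP threshold and the threshold for efficient recovery with polynomially
small error equal $\rho$.
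\end{abstract}

\section{Introduction}

Compressed sensing recovers a structured signal from fewer linear
measurements than unknowns. Approximate message passing (AMP) \cite{DMM}
does this at low cost, and its error is tracked by a scalar recursion called
state evolution \cite{BM,MAYB}. Meng \textit{et al.} \cite{Meng} used
expectation propagation to derive its complex Bayesian form, CB-AMP, for a
general known prior. Their phase diagram shows CB-AMP improving on real AMP,
but stopping well short of the maximum a posteriori (MAP) threshold. Such a
gap is called a \textit{hard phase}. It is seen for sparse signals
\cite{Krz,WV} and for the constellations of MIMO communication \cite{Jeon}.
Spatial coupling removes it by changing the matrix \cite{Krz,DJM}. For an
i.i.d. Gaussian matrix, the question is whether state evolution describes
only one algorithm or the limit of all efficient algorithms.

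Most evidence for the second view concerns restricted algorithms. AMP is
optimal among first-order methods \cite{CMW} and, in the related spiked
matrix model, among low-degree polynomials \cite{Li,FJSW}. Such evidence can
mislead: lattice reduction recovers discrete signals far below the AMP
threshold when the noise is exponentially small \cite{GZ}. Lower bounds for
all efficient algorithms can be based on LWE \cite{Regev} and on its
continuous version \cite{BRST,GVV22}. They are known for periodic neurons
\cite{SZB}, and for sparse regression with ill-conditioned designs or
non-unique solutions \cite{GVV24}. A lattice basis for the hardness of MIMO
decoding was proposed in \cite{DG}. We know of no published result that uses
such an assumption to determine the polynomial-time error, or the
polynomial-time threshold, for an i.i.d. prior that has a hard phase under
i.i.d. Gaussian measurements.

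This paper gives one result of each kind, assuming subexponential hardness
of LWE. Theorem~\ref{thm:mse} treats compactly supported log-concave priors
quantized with an inverse polylogarithmic or finer step. For every
measurement rate $\alpha<1$ and every vanishing noise level that is at least
inverse polynomial, no efficient decoder has a smaller asymptotic error than
CB-AMP. Theorem~\ref{thm:fixed} treats exactly noiseless measurements and a
constructed prior that does not depend on the signal length $N$. For
recovery with polynomially small error, its hard phase is the whole interval
between $0$ and the CB-AMP threshold.

The main step is a reduction showing that an efficient observer of the
measurements cannot tell quantization error from independent noise. An
entropy argument of the type used in \cite{MT,RP} then gives the exact
error. In the noiseless case the reduction is repeated over many scales, so
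that the fine digits of the signal act as noise for the coarser ones. The
results have two limits. The alphabet in Theorem~\ref{thm:mse} must grow
with $N$, and the error bound in Theorem~\ref{thm:fixed} is $N^{-o(1)}$
rather than a constant. The Bernoulli-Gaussian gap plotted in \cite{Meng} is
not settled here.

\section{Derivation of the Reduction from LWE}

\subsection{System Model}

The measurements are
\begin{equation}
\mb y=\mb A\mb x+\mb w, \label{eq:model}
\end{equation}
where $\mb A\in\mathbb C^{M\times N}$ has i.i.d. $\CN(0,1/N)$ entries,
$\mb x$ has i.i.d. entries with a known prior $p_0$, and
$\mb w\sim\CN(0,\sigma^2\mb I)$. The three are independent, and
$M/N\to\alpha>0$. The mean square error is
$\MSE(\hat{\mb x},\mb x)=\|\hat{\mb x}-\mb x\|^2/N$. We write w.h.p. for
``with probability tending to one''.

An \textit{efficient decoder} is a family of randomized Boolean circuits of
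size polynomial in $N$. It may depend on $p_0$, $\alpha$ and $\sigma$, and it
reads polynomially many leading binary digits of each entry of $\mb A$ and
$\mb y$. This covers all polynomial-time algorithms.

\begin{assumption}[Subexponential LWE]\label{ass}
There is $\theta\in(0,1)$ such that the following holds for all large $n$,
with $q=2^{\lfloor n^\theta\rfloor}$. Let $\mb s$ and $\mb a_1,\dots,\mb a_q$
be uniform in $\mathbb Z_q^n$ and let $e_k\sim\mathcal N(0,1/q)$, all
independent. No circuit of size $q$ distinguishes the samples
\[
\bigl(\mb a_k,\ \langle\mb a_k,\mb s\rangle/q+e_k \bmod 1\bigr),
\qquad k\le q,
\]
from independent uniform samples with advantage greater than $1/q$.
\end{assumption}

This is a standard assumption. By \cite{Regev,PRS}, it follows from
subexponential hardness, for quantum circuits, of approximating worst-case
lattice problems within subexponential factors. It is in force throughout
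this section. Set
\begin{equation}
\tau=\lceil\log_2N\rceil,\quad n=\lceil\tau^{2/\theta}\rceil,\quad
d=4n^2,\quad \Gamma=n\tau^2,\quad L=2n\tau^3,\quad \beta=q^{-1/4}.
\label{eq:param}
\end{equation}
The first five are polylogarithmic in $N$. A quantity is \textit{negligible}
if it is $N^{-\omega(1)}$. Since $q\ge N^\tau$, every fixed negative power of
$q$ is negligible. We write $\approx$ between two random objects if circuits
of size polynomial in $N$ distinguish them only with negligible advantage.

The reductions below are described over the reals, and are implemented with
polynomially many digits. Every continuous quantity that they round or
compare has density at most $2^{\mathrm{poly}(N)}$. Every matrix that they
invert has condition number at most $2^{\mathrm{poly}(N)}$, except with
negligible probability. Hence a large enough polynomial precision changes
their output only with negligible probability.

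We will use the following consequence of Pinsker's inequality, where
$\mathrm{TV}$ denotes total variation distance:
\begin{equation}
\mathrm{TV}\bigl(\CN(\bs\mu,\bs\Sigma),\CN(0,\bs\Sigma)\bigr)
\le\|\bs\Sigma^{-1/2}\bs\mu\|. \label{eq:shift}
\end{equation}

\subsection{Gaussian samples from LWE}

The first lemma is a complex form of the hardness of continuous LWE
\cite{BRST}. Its proof follows \cite{GKPV} and \cite{GVV22}, and is included
to fix the parameters.

\begin{lemma}\label{lem:clwe}
Fix $\eta>0$ and let $\eta N\le r\le K\le N$. Let
$\mb G\in\mathbb C^{K\times r}$ have i.i.d. $\CN(0,\tau^2)$ entries, let
$\mb s\sim\CN(0,\frac dr\mb I)$ and $\mb e\sim\CN(0,\beta^2\mb I)$, and let
$\mb b_0$ be uniform on $(\mathbb C/\mathbb Z[\ii])^K$, all independent. Then
\[
(\mb G,\ \mb G\mb s+\mb e\bmod\mathbb Z[\ii])\approx(\mb G,\mb b_0).
\]
\end{lemma}

\begin{IEEEproof}
\textit{Binary secret.} Let $\mb H$ be uniform in
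$(\mathbb R/\mathbb Z)^{2K\times d}$, and let $\mb v$ be uniform among the
vectors of weight $d/2$ in $\{0,1\}^d$. View $\mb e$ and $\mb b_0$ as real
vectors of length $2K$. We claim that, modulo $1$,
\begin{equation}
(\mb H,\mb H\mb v+\mb e)\approx(\mb H,\mb b_0). \label{eq:binary}
\end{equation}
Let $\mb B\in\mathbb Z_q^{2K\times n}$ and $\mb C\in\mathbb Z_q^{n\times d}$
be uniform, and let $\mb F$ have i.i.d. $\mathcal N(0,1/q)$ entries. By
Assumption~\ref{ass}, applied to one column at a time, we may replace $\mb H$
by $\mb H'=\mb B\mb C/q+\mb F$. The second component becomes
\[
\mb B(\mb C\mb v)/q+\mb F\mb v+\mb e .
\]
By \eqref{eq:shift}, deleting $\mb F\mb v$ costs$O(\sqrt{Nd/q}/\beta)$ in total variation, which is negligible. Two distinct
binary vectors differ by $\pm1$ in some entry, so
$\mb v\mapsto\mb C\mb v\bmod q$ is a universal hash family. There are at
least $2^{d/2}\ge q^{2n}$ choices of $\mb v$. By the leftover hash lemma
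\cite{HILL}, $\mb C\mb v$ can therefore be replaced by an independent uniform
vector $\mb s'\in\mathbb Z_q^n$, at cost at most $q^{-1/2}$. The real entries
of $\mb e$ have variance $\beta^2/2\ge1/q$, so Assumption~\ref{ass} allows us
to replace $\mb B\mb s'/q+\mb e$ by $\mb b_0$. Changing $\mb H'$ back to
$\mb H$ gives \eqref{eq:binary}.

\textit{Gaussian matrix.} Replace each entry of $\mb H$ by a draw from
$\mathcal N(0,\tau^2/2)$ conditioned to have that residue modulo $1$. By
Poisson summation, the residue of this Gaussian is within
$2e^{-\pi^2\tau^2}$ of uniform. The new entries are thus the real and
imaginary parts of a matrix $\mb G_0\in\mathbb C^{K\times d}$ whose law is
negligibly far from i.i.d. $\CN(0,\tau^2)$. As $\mb v$ is an integer vector,
we obtain
$(\mb G_0,\mb G_0\mb v+\mb e\bmod\mathbb Z[\ii])\approx(\mb G_0,\mb b_0)$.

\textit{Gaussian secret.} Draw $R$ with the law of $\|\mb s\|$. Since
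$\E R^2=d$ and $r\ge\eta N$, we have $R^2\ge d/2$ except with negligible
probability. Put $\mu=\sqrt{R^2-d/2}$. Append $r-d$ fresh Gaussian columns to
$\mb G_0$ to form $\mb G_1$, and add $\mu$ times the first new column to the
second component. The secret is now $\mb s_1=(\mb v,\mu,0,\dots,0)$, which
has norm $R$. Draw a Haar unitary $\mb U$ and set $\mb G=\mb G_1\mb U^*$ and
$\mb s=\mb U\mb s_1$. Then $\mb G\mb s=\mb G_1\mb s_1$, and $\mb G$ and
$\mb s$ are independent with the stated laws. If the second component was
independent and uniform, it remains so.
\end{IEEEproof}

\subsection{Hiding the quantization}

Let $\lfloor\cdot\rceil$ denote entrywise rounding to $\mathbb Z[\ii]$. For
independent $\zeta\sim\CN(0,\Gamma^2)$, $e\sim\CN(0,\beta^2)$ and $\xi$
uniform on the centered unit square, define
\begin{equation}
Z=\lfloor\zeta+e\rceil,\qquad \tilde Z=\zeta+\xi. \label{eq:ZZ}
\end{equation}
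Thus $Z$ is a quantized Gaussian, and $\tilde Z$ has independent noise in
place of the quantization error.

The pairs of Lemma~\ref{lem:clwe} are not compressed sensing instances. They
hide a lattice point close to the column space of $\mb G$, whereas the signal
in \eqref{eq:model} is independent of the kernel of $\mb A$.
Algorithm~\ref{alg} removes this dependence by adding a Gaussian vector of
complementary covariance, a device borrowed from lattice sampling
\cite{Peikert}.

\begin{algorithm}[ht]
\caption{From a pair $(\mb G,\mb b)$ to $m=K-r$ measurements}
\label{alg}
1) If $\frac dr\|\mb G\|^2>\Gamma^2/2$, stop. Otherwise draw
$\mb u\sim\CN\bigl(0,\Gamma^2\mb I-\frac dr\mb G\mb G^*\bigr)$.

2) Compute $\bs\xi=(\mb u+\mb b)-\lfloor\mb u+\mb b\rceil$.

3) Draw $\mb Q\in\mathbb C^{m\times K}$ uniformly subject to
$\mb Q\mb Q^*=\mb I$ and $\mb Q\mb G=0$. Draw
$\mb A_0\in\mathbb C^{m\times K}$ with i.i.d. $\CN(0,1/N)$ entries, and set
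$\mb A=(\mb A_0\mb A_0^*)^{1/2}\mb Q$.

4) Return $\bigl(\mb A,\ \mb A(\mb u-\bs\xi)\bigr)$.
\end{algorithm}

\begin{lemma}\label{lem:quant}
Fix $\eta>0$, and let $K\le N$ and $1\le m\le K-\eta N$. Let
$\mb A\in\mathbb C^{m\times K}$ have i.i.d. $\CN(0,1/N)$ entries.
Independently of $\mb A$, let the entries of $(\mb z,\mb e,\tilde{\mb z})$ be
i.i.d. copies of $(Z,e,\tilde Z)$. Then
\[
\bigl(\mb A,\mb A(\mb z-\mb e)\bigr)\approx
\bigl(\mb A,\mb A\tilde{\mb z}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Apply Algorithm~\ref{alg} to the two sides of Lemma~\ref{lem:clwe}. Except
with probability $2e^{-N}$ we have $\|\mb G\|=O(\tau\sqrt N)$, and then
$\frac dr\|\mb G\|^2=O(n^2\tau^2/\eta)=o(\Gamma^2)$. So the algorithm stops
with negligible probability, and we disregard this event. The column space of
$\mb G$ is uniformly distributed. By the polar decomposition of a Gaussian
matrix, $\mb A$ has i.i.d. $\CN(0,1/N)$ entries. Also $\mb A\mb G=0$.

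Put $\bs\zeta=\mb u+\mb G\mb s$. Given $\mb G$, its law is
$\CN(0,\Gamma^2\mb I)$. Hence $\bs\zeta$ is independent of $(\mb G,\mb A)$.

Suppose first that $\mb b\equiv\mb G\mb s+\mb e$. Then
$\mb u+\mb b\equiv\bs\zeta+\mb e$, so $\bs\xi=\bs\zeta+\mb e-\mb z$ with
$\mb z=\lfloor\bs\zeta+\mb e\rceil$. It follows that
\[
\mb u-\bs\xi=\mb z-\mb e-\mb G\mb s,\qquad
\mb A(\mb u-\bs\xi)=\mb A(\mb z-\mb e),
\]
and $(\mb z,\mb e)$ is independent of $\mb A$.

Suppose next that $\mb b$ is independent and uniform, and let $\mb s$ be an
independent copy of the secret. Then $\bs\xi$ has i.i.d. entries uniform on
the centered unit square, and it is independent of $(\mb A,\bs\zeta)$. Here
$\mb A(\mb u-\bs\xi)=\mb A(\bs\zeta-\bs\xi)$, and $-\bs\xi$ has the same law
as $\bs\xi$.
\end{IEEEproof}

\subsection{Passing through many scales}

Let $Z_L$ be $Z$ conditioned on having real and imaginary parts in $[-L,L]$.
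The laws of $Z_L$ and $Z$ differ by at most $e^{-\tau^2}$, which is
negligible. A uniform grid contains $Z_L$ as an additive component, in the
following sense.

\begin{lemma}\label{lem:grid}
Let $Q>2L$ and let $U$ be uniform on $\{0,\dots,Q-1\}^2\subset\mathbb Z[\ii]$.
Then $U$ has the law of $U'+BZ_L$, where $(U',B)$ is independent of $Z_L$,
$B\in\{0,1\}$, and $\Prob(B=1)=(1-2L/Q)^2$. Given $B=1$, the variable $U'$ is
uniform on $\{L,\dots,Q-1-L\}^2$.
\end{lemma}

\begin{IEEEproof}
The sum of $Z_L$ and a uniform point of the inner grid lies in the full grid,
and it takes each value with probability at most $(Q-2L)^{-2}$. So
$(1-2L/Q)^2$ times its law is dominated by the law of $U$. Assign the
remaining mass to $U'$ on the event $B=0$.
\end{IEEEproof}

We now transfer error bounds from signals built with $\tilde Z$ to signals
built with $Z_L$. Fix $c,\eta>0$. Consider a deterministic vector $\mb x_0$
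with $\|\mb x_0\|\le N^c$, and sets $T_1,\dots,T_J\subseteq\{1,\dots,N\}$
with $J\le N^c$ and $|T_j|\ge M+\eta N$. Consider also scales
$\Delta_j\in(0,1]$ and a noise level $\sigma\in[2^{-N^c},1]$ such that
\begin{equation}
\Delta_j\le N^c\Delta_{j+1}\quad(1\le j\le J),
\qquad\text{where }\Delta_{J+1}=\sigma. \label{eq:ladder}
\end{equation}
Define
\begin{equation}
\mb x=\mb x_0+\sum_{j=1}^J\Delta_j\mb z_j,\qquad
\tilde{\mb x}=\mb x_0+\sum_{j=1}^J\Delta_j\tilde{\mb z}_j. \label{eq:two}
\end{equation}
Here $\mb z_j$ and $\tilde{\mb z}_j=\bs\zeta_j+\bs\xi_j$ vanish outside
$T_j$, and their entries on $T_j$ are independent copies of $Z_L$ and
$\tilde Z$, respectively.

\begin{proposition}\label{prop}
For every efficient decoder $\hat{\mb x}$ and every $D\in(0,N]$,
\begin{align*}
&\Prob\bigl\{\MSE(\hat{\mb x}(\mb A,\mb A\mb x+\mb w),\mb x)\le D\bigr\}\\
&\qquad\le\Prob\bigl\{\MSE(\hat{\mb x}(\mb A,\mb A\tilde{\mb x}+\mb w),
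\tilde{\mb x})\le(1+3N^{-1/4})(D+\sigma^2)\bigr\}+o(1),
\end{align*}
uniformly in $D$ and in the data $\mb x_0,T_j,\Delta_j,\sigma$.
\end{proposition}

\begin{IEEEproof}
At negligible cost, replace $Z_L$ by $Z$. Append
$M'=\lfloor\eta N/2\rfloor$ independent measurements $(\mb A',\mb y')$. Let
$\bar{\mb A}$ and $\bar{\mb w}$ be the extended matrix and noise, which have
$m=M+M'$ rows. For $0\le j\le J$ put
\[
\mb y^{(j)}=\bar{\mb A}\Bigl(\mb x_0+\sum_{l\le j}\Delta_l\mb z_l
+\sum_{l>j}\Delta_l\tilde{\mb z}_l\Bigr)+\bar{\mb w}.
\]
We show that
$(\bar{\mb A},\mb y^{(j)})\approx(\bar{\mb A},\mb y^{(j-1)})$, uniformly in
$j$.

Take a pair from Lemma~\ref{lem:quant} with $K=|T_j|$ and with $\eta/2$ in
place of $\eta$. Use its matrix as the submatrix $\bar{\mb A}_{T_j}$, and use
its vector, multiplied by $\Delta_j$, as the $j$th term of the measurement.
Sample all other columns and terms. The right side of Lemma~\ref{lem:quant}
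produces $\mb y^{(j-1)}$. The left side produces
$\mb y^{(j)}-\Delta_j\bar{\mb A}_{T_j}\mb e$.

It remains to remove this shift. If $j<J$, condition on everything except
$\bs\zeta_{j+1}$. Then $\mb y^{(j)}$ is Gaussian with covariance
$\Delta_{j+1}^2\Gamma^2\mb S$, where
$\mb S=\bar{\mb A}_{T_{j+1}}\bar{\mb A}_{T_{j+1}}^*$. The mean of the complex
inverse Wishart law gives
$\E\tr\mb S^{-1}=Nm/(|T_{j+1}|-m)\le N^2$, and we have
$\E\|\bar{\mb A}_{T_j}\mb e\|^2\le N\beta^2$. By \eqref{eq:shift},
\eqref{eq:ladder} and the Cauchy-Schwarz inequality, the shift changes the
law by at most $N^{c+3/2}\beta$. If $j=J$, the same bound follows by using
$\bar{\mb w}$ in place of $\bs\zeta_{j+1}$. The bound is negligible, and
$J\le N^c$. Therefore
\begin{equation}
(\bar{\mb A},\bar{\mb A}\mb x+\bar{\mb w})\approx
(\bar{\mb A},\bar{\mb A}\tilde{\mb x}+\bar{\mb w}). \label{eq:indist}
\end{equation}

Now run the decoder on the first $M$ measurements, and accept if
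\[
\|\mb y'-\mb A'\hat{\mb x}\|^2/M'\le(1+N^{-1/4})(D+\sigma^2).
\]
On either side of \eqref{eq:indist}, the statistic equals
$(\MSE+\sigma^2)\chi$, where $\chi$ is an average of $M'$ independent unit
exponentials. Moreover $|\chi-1|\le N^{-1/4}$ w.h.p. Up to probability
$o(1)$, the first event of the proposition thus implies acceptance on the
left, and acceptance on the right implies the second event.
\end{IEEEproof}

\section{State Evolution Analysis}

For $X\sim p_0$ and independent $G\sim\CN(0,1)$, let
$f_a(R,\Sigma)=\E[X\mid X+\sqrt\Sigma G=R]$. Let $\mmse(\lambda)$ and
$I(\lambda)$ be the minimum mean square error and the mutual information, in
nats, of the channel $X\mapsto X+G/\sqrt\lambda$. Define
\[
\psi(\lambda)=\lambda\,\mmse(\lambda)\le1.
\]
The I-MMSE relation \cite{GSV} states that
$I(\lambda)=\int_0^\lambda\psi(u)\,du/u$.

For vanishing noise, the state evolution equations of \cite{Meng} reduce to
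\begin{equation}
E^1=\operatorname{Var}X,\qquad E^{t+1}=\mmse(\alpha/E^t). \label{eq:se}
\end{equation}
We use CB-AMP in its large-system form, with the variances taken from
\eqref{eq:se}. It starts from $\hat x_i^1=\E X$ and
$\mb Z^1=\mb A\hat{\mb x}^1$, and it iterates
\begin{align*}
\hat{\mb x}^{t+1}&=f_a\bigl(\hat{\mb x}^t+\alpha^{-1}\mb A^*(\mb y-\mb Z^t),\
E^t/\alpha\bigr),\\
\mb Z^{t+1}&=\mb A\hat{\mb x}^{t+1}-(E^{t+1}/E^t)(\mb y-\mb Z^t).
\end{align*}
We quote the state evolution theorem (\cite{BM}; see \cite{MAYB,Jeon,KMCP}
for the complex case). \textit{If $p_0$ is a fixed nonconstant prior of
bounded support and $\mb y=\mb A\mb x$, then
$\MSE(\hat{\mb x}^t,\mb x)\to E^t$ in probability for each fixed $t$.} For
such priors $f_a$ is bounded and Lipschitz in $R$, and $\|\mb A\|=O(1)$
w.h.p. The conclusion therefore persists, also in expectation, if $\mb y$ is
perturbed by any vector of norm $o(\sqrt N)$ in probability.

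Call a density $p$ on $\mathbb C$ \textit{regular} if it is bounded,
compactly supported and almost everywhere continuous, and if its function
$\psi$ is strictly increasing. Write $h$ for differential entropy.

\begin{lemma}\label{lem:area}
Every compactly supported log-concave density is regular. If $p$ is regular
and $\alpha\in(0,1)$, then \eqref{eq:se} converges to its unique positive
fixed point $E_*(\alpha)$. The function $E_*$ is continuous, and
\begin{equation}
\int_0^1\log\bigl(\pi eE_*(a)\bigr)\,da=h(p)-1. \label{eq:area}
\end{equation}
\end{lemma}

\begin{IEEEproof}
A log-concave density is bounded and almost everywhere continuous. View it as
a density on $\mathbb R^2$. Let $p_v$ be its convolution with
$\mathcal N(0,v\mb I)$, where $v=1/(2\lambda)$. Put
$\mb K=-\nabla^2\log p_v$ and $\mathcal J(v)=\E\tr\mb K>0$, the Fisher
information. By Pr\'ekopa's theorem, $\mb K\succeq0$. The posterior
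covariance is $v\mb I-v^2\mb K$, and it is positive definite. Hence
$\psi=1-v\mathcal J/2$. The identity $\mathcal J'=-\E\tr\mb K^2$
\cite{Villani} gives
\[
(v\mathcal J)'=\E\tr\bigl[\mb K(\mb I-v\mb K)\bigr]>0,
\]
so $\psi$ is strictly increasing in $\lambda$.

Now let $p$ be regular. As $\lambda\to\infty$,
\[
\log\lambda-I(\lambda)=\log(\pi e)-h(X+G/\sqrt\lambda)\to\log(\pi e)-h(p).
\]
Thus $\psi$ increases continuously from $0$ to $1$. The only positive fixed
point is $E_*(a)=a/\psi^{-1}(a)$. The map in \eqref{eq:se} is increasing and
$E^1\ge E^2\ge E_*$, so $E^t\downarrow E_*$. By Fubini's theorem,
\[
\int_0^1\log\psi^{-1}(a)\,da
=\int_1^\infty(1-\psi(u))\frac{du}u-\int_0^1\psi(u)\frac{du}u
=\log(\pi e)-h(p).
\]
Together with $\int_0^1\log a\,da=-1$, this proves \eqref{eq:area}.
\end{IEEEproof}

The next lemma is an area argument as in \cite{MT,RP}. We need it for
noiseless measurements and for a density that varies with $N$.

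\begin{lemma}\label{lem:mmse}
Let $p$ be regular. Let densities $p_N$ converge to $p$ in quadratic
Wasserstein distance, with $\liminf h(p_N)\ge h(p)$. Let $e_m$ be the least
expected MSE of any estimator of $\mb x\sim p_N^{\otimes N}$ from $m$
noiseless Gaussian measurements. If $M/N\to\alpha\in(0,1)$, then
$\liminf e_M\ge E_*(\alpha)$.
\end{lemma}

\begin{IEEEproof}
Couple $\mb x$ to a signal with prior $p$ at expected squared distance
$o(N)$, and run CB-AMP for $p$. This gives
$\limsup e_{\lfloor aN\rfloor}\le E_*(a)$ for every $a\in(0,1)$.

Take a square matrix $\mb A$ and let $\mb y=\mb A\mb x$. Let $\hat{\mb x}_m$
be the posterior mean based on the first $m$ rows. The next row is
independent of $(\mb x,\hat{\mb x}_m)$. So predicting $y_{m+1}$ from
$\hat{\mb x}_m$ has mean square error $e_m$, and
$h(y_{m+1}\mid y_1,\dots,y_m,\mb A)\le\log(\pi e\,e_m)$. The chain rule gives
\[
\frac1N\sum_{m=0}^{N-1}\log(\pi e\,e_m)\ \ge\
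h(p_N)+\frac1N\E\log|\det\mb A|^2\ \ge\ h(p)-1-o(1).
\]
In the last step we used that $|\det\mb A|^2$ is a product of independent
variables $\mathrm{Gamma}(k)/N$, $1\le k\le N$.

Suppose that $e_M\to e_\infty<E_*(\alpha)$ along a subsequence. Since $e_m$
is nonincreasing in $m$, along this subsequence
$\limsup e_{\lfloor aN\rfloor}\le e_\infty<E_*(a)$ for all $a$ in an interval
to the right of $\alpha$. The $e_m$ are uniformly bounded above. By the
reverse Fatou lemma, the upper limit of the left side is then strictly less
than the integral in \eqref{eq:area}, a contradiction.
\end{IEEEproof}

For comparison, we record what exhaustive search achieves.

\begin{lemma}\label{lem:search}
Let $\mathcal C\subset\mathbb C$ be finite, and let
$\mb x^\circ\in\mathcal C^N$ be independent of $\mb A$. Suppose that
$\|\mb y-\mb A\mb x^\circ\|^2\le2M\sigma_*^2$ w.h.p. Then a minimizer
$\hat{\mb x}$ of $\|\mb y-\mb A\mb x'\|$ over $\mb x'\in\mathcal C^N$
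satisfies, w.h.p.,
\[
\MSE(\hat{\mb x},\mb x^\circ)\le D:=16e\,\sigma_*^2\,|\mathcal C|^{N/M}.
\]
\end{lemma}

\begin{IEEEproof}
The minimizer has $\|\mb A(\hat{\mb x}-\mb x^\circ)\|^2\le8M\sigma_*^2$
w.h.p. We have $\Prob\{\mathrm{Gamma}(M)\le uM\}\le(eu)^M$. A fixed $\mb x'$
with $\MSE(\mb x',\mb x^\circ)>D$ therefore satisfies the same inequality
with probability at most $(8e\sigma_*^2/D)^M$. The union bound is at most
$2^{-M}$.
\end{IEEEproof}

We can now identify the polynomial-time error. For a density $p$, let
$p^\Delta$ be the law of $\Delta\lfloor X/\Delta\rfloor$ with $X\sim p$,
where the floor acts on real and imaginary parts. If $p$ is uniform on
$[0,1]^2$ and $1/\Delta$ is an integer, then $p^\Delta$ is a shifted square
QAM constellation of order $\Delta^{-2}$.

\begin{theorem}\label{thm:mse}
Suppose that Assumption~\ref{ass} holds, and put $\kappa=5+2/\theta$. Let $p$
be regular, for example compactly supported and log-concave. In
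\eqref{eq:model}, let $\alpha\in(0,1)$ and $p_0=p^\Delta$, where
\[
\Delta\le(\log N)^{-\kappa},\qquad \sigma\to0,\qquad \sigma\ge N^{-c}
\]
for some constant $c$. Let $E_*(\alpha)>0$ be the fixed point of
\eqref{eq:se} for $p$.
\begin{enumerate}
\item Every efficient decoder has $\liminf_N\E\,\MSE\ge E_*(\alpha)$.
\item CB-AMP with the denoiser of $p$ has
$\lim_t\lim_N\E\,\MSE(\hat{\mb x}^t,\mb x)=E_*(\alpha)$.
\item If also $\sigma\le\Delta^{2/\alpha}$, exhaustive search has $\MSE\to0$
in probability.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Quantization and noise perturb the measurements by $o(\sqrt N)$, which gives
part 2. Part 3 is Lemma~\ref{lem:search} with $\sigma_*=\sigma$ and
$|\mathcal C|=O(\Delta^{-2})$.

For part 1, take $Q=L\tau$. By \eqref{eq:param}, $L/Q\to0$ and
$Q\Delta\to0$. Tile the plane by squares made of $Q\times Q$ quantization
cells. On the inner $(Q-2L)^2$ cells of each tile, let $g_N$ equal the
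infimum of $p$ over that tile, and let $g_N=0$ elsewhere. Then $g_N\le p$.
Since $p$ is Riemann integrable, $\int g_N\to1$.

On each tile, the constant part of $p$ given by its infimum quantizes to a
uniform grid. Applying Lemma~\ref{lem:grid} to these grids, we can write a
variable with law $p^\Delta$ as
\[
X_0+\Delta BZ_L,\qquad \Prob(B=1)=\textstyle\int g_N,
\]
where $(X_0,B)$ is bounded and independent of $Z_L$. Given $B=1$, the density
of $X_0+\Delta\xi$ is a translate, by $O(\Delta)$, of $g_N/\!\int g_N$.

Let $p_N$ be the density of $X_0+\Delta\tilde Z$ given $B=1$. As
$\Delta\Gamma\to0$, it converges to $p$ in quadratic Wasserstein distance.
Adding the independent variable $\Delta\zeta$ cannot decrease entropy. Using
$g_N\le p$ and dominated convergence, we get
\[
h(p_N)\ \ge\ h\Bigl(\frac{g_N}{\int g_N}\Bigr)\ \ge\
-\frac{\int g_N\log p}{\int g_N}+\log\int g_N\ \longrightarrow\ h(p).
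\]

Use this representation for every coordinate, and let $T=\{i:B_i=1\}$. Then
$|T|=N-o(N)$ w.h.p. Let $\tilde{\mb x}$ be the signal obtained by replacing
$Z_L$ with $\tilde Z$. If $T$, the entries outside $T$ and $\mb w$ are
revealed, estimating $\tilde{\mb x}$ becomes the noiseless problem with prior
$p_N$ and length $|T|$. By Lemma~\ref{lem:mmse}, every estimator has
\begin{equation}
\E\,\MSE(\hat{\mb x},\tilde{\mb x})\ge E_*(\alpha)-o(1). \label{eq:tilde}
\end{equation}

Given an efficient decoder, clip its outputs to a fixed square containing the
supports of all the $p^\Delta$. This does not increase its error. Condition
on all the pairs $(X_0,B)$ and apply Proposition~\ref{prop} with $J=1$,
$T_1=T$, $\Delta_1=\Delta$ and $\eta=(1-\alpha)/2$. After averaging, for any
fixed $D,\epsilon>0$,
\[
\Prob\{\MSE\text{ on }\mb x>D\}\ \ge\
\Prob\{\MSE\text{ on }\tilde{\mb x}>D+\epsilon\}-o(1).
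\]
The error on $\tilde{\mb x}$ has a bounded second moment, so it is uniformly
integrable. Integrating over $D$, using \eqref{eq:tilde} and letting
$\epsilon\downarrow0$ proves part 1.
\end{IEEEproof}

For example, take square QAM of polylogarithmic order at least
$(\log N)^{2\kappa}$, and let $\sigma=1/N$. A wrong vector has MSE at least
$\Delta^2/N$, so Lemma~\ref{lem:search} shows that exhaustive search is exact
w.h.p. at every $\alpha>0$. For every $\alpha<1$, efficient decoders are left
with the constant error $E_*(\alpha)$.

\section{Phase Transition in the Noiseless Case}

When $\sigma=0$, a decoder can ask for as many digits as lattice reduction
needs, so a single quantization scale gives no protection. We therefore use a
prior whose free digits come in recurring runs. Define the set of integers
\begin{equation}
\mathcal I=\bigcup_{\ell\in\{2,4,8,\dots\}}\ \bigcup_{j=1}^{2^{2^\ell}}
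\ (j\ell^2-\ell,\ j\ell^2],
\qquad\text{and let}\qquad
W=\sum_{k\in\mathcal I}(b_k+\ii b_k')2^{-k}, \label{eq:W}
\end{equation}
where the $b_k,b'_k$ are independent fair bits. The runs of length $\ell$
contain at most $\min(k/\ell,\ \ell2^{2^\ell})$ of the first $k$ integers.
Summing over $\ell$, dominated convergence gives
\begin{equation}
|\mathcal I\cap[1,k]|=o(k). \label{eq:sparse}
\end{equation}
So $W$ has information dimension zero.

Given $\rho\in(0,1]$, let $V$ be independent of $W$. It equals $0$ with
probability $1-\rho$, and each of $2,4,\dots,2^{J_0}$ with probability
$\rho/J_0$. The prior $p_0$ is the law of
\begin{equation}
X=V+\varepsilon\,\mathbf 1\{V\ne0\}\,W. \label{eq:prior}
\end{equation}
The next lemma fixes the constants $J_0$ and $\varepsilon\le1/8$.

\begin{lemma}\label{lem:sup}
There are $J_0$ and $\varepsilon$, depending only on $\rho$, for which
$\sup_\lambda\psi(\lambda)=\rho$.
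\end{lemma}

\begin{IEEEproof}
\textit{Lower bound.} Reveal $V$ and all digits outside one run of length
$\ell$. With probability $\rho$, what remains is a scaled uniform
$Q\times Q$ grid with $Q=2^\ell$. The supremum of $\psi$ is invariant under
scaling, so consider the grid with unit spacing. It has
$I(Q^{-2})\le\log2$. It also has $I(1)\ge2\log Q-O(1)$, because the input is
determined by the output and $\lfloor G\rceil$. By the I-MMSE relation, its
function $\psi$ exceeds $1-O(1/\ell)$ somewhere. Letting $\ell\to\infty$
gives $\sup\psi\ge\rho$ for $X$.

\textit{Choice of $J_0$.} Fix $a>0$ and observe $V+G/\sqrt\lambda$. Let
$\Lambda$ consist of $0$ and the levels that are at least $4a/\sqrt\lambda$.
Its points are at least $4a/\sqrt\lambda$ apart. Let $\hat V$ be the point of
$\Lambda$ nearest to the observation. Put
$V^\circ=V\mathbf 1\{V\in\Lambda\}$, $u=\sqrt\lambda(V-V^\circ)$ and
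$\omega=|u+G|$. Then
\[
\sqrt\lambda\,|\hat V-V^\circ|\le2\omega\mathbf 1\{\omega\ge2a\}
\le4u+4|G|\mathbf 1\{|G|\ge a\}.
\]
The levels are geometric, so $\E u^2\le22a^2\rho/J_0$. Consequently,
\[
\lambda\,\E|\hat V-V|^2\le1100\,a^2\rho/J_0+32(1+a^2)e^{-a^2}.
\]
Choose $a$ and then $J_0$ so that the right side is at most $\rho/2$.

\textit{Large $\lambda$.} Observe $X+G/\sqrt\lambda$ and estimate $V$ by the
nearest level. This is correct unless $|G|\ge3\sqrt\lambda/4$. If the
estimate is nonzero, add the linear minimum mean square error estimate of
$\varepsilon W$, whose variance is at most $1$. Clip the result to a fixed
disc containing the support. This gives
\[
\psi(\lambda)\le\rho-\frac{\rho}{1+\lambda}+C\lambda e^{-\lambda/2},
\]
with $C$ depending only on $J_0$. Hence $\psi(\lambda)\le\rho$ for all
$\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $\varepsilon$.

\textit{Small $\lambda$.} For $\lambda\le\lambda_0$, estimate $X$ with the
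posterior mean function of $V$. It is Lipschitz, uniformly over this range,
so $\psi(\lambda)\le\rho/2+O(\varepsilon)$. Now take $\varepsilon$ small.
\end{IEEEproof}

\begin{theorem}\label{thm:fixed}
Fix $\rho\in(0,1]$. Let $p_0$ be the prior \eqref{eq:prior}, which does not
depend on $N$, and let $\sigma=0$.
\begin{enumerate}
\item For every $\alpha>0$, exhaustive search attains $\MSE\le2^{-N}$ w.h.p.
\item State evolution converges to zero if $\alpha>\rho$, and it stays
bounded away from zero if $\alpha<\rho$. For $\alpha>\rho$, CB-AMP followed
by a convex program is an efficient decoder with $\MSE\le2^{-N}$ w.h.p.
\item Under Assumption~\ref{ass}, there is $C=C(\theta)$ such that, for every
$\alpha<\rho$, every efficient decoder has, w.h.p.,
\[
\MSE\ge\exp\bigl(-C(\log\log N)^2\bigr)=N^{-o(1)}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Obtain $\mb x^\circ$ by truncating $W$ after its $N$th digit. By
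\eqref{eq:sparse}, the alphabet of $\mb x^\circ$ has size $2^{o(N)}$.
Lemma~\ref{lem:search} applies with $\sigma_*=2^{-N}$, and it gives
$\MSE\le4^{-N}2^{o(N)}$.

2) By Lemma~\ref{lem:sup}, $E^{t+1}\le(\rho/\alpha)E^t$, so $E^t\to0$ when
$\alpha>\rho$. When $\alpha<\rho$, choose $\lambda$ with
$\psi(\lambda)>\alpha$. Then $E^1\ge\mmse(\lambda)>\alpha/\lambda$, and
$E^t\ge\alpha/\lambda$ implies $E^{t+1}\ge\mmse(\lambda)>\alpha/\lambda$. So
the recursion stalls.

Let $\alpha>\rho$ and fix a small $\epsilon>0$. After a constant number of
iterations, CB-AMP has $\MSE\le\epsilon$ w.h.p. Nonzero entries of $\mb x$
have modulus at least $2$. So $\hat S=\{i:|\hat x_i|>1\}$ differs from the
support of $\mb x$ in at most $\epsilon N$ places.

Condition on $\mb x$ and consider any fixed set $S$ with this property.
Project the measurements orthogonally to the columns of $\mb A_S$. For small
$\epsilon$, this leaves at least $(\alpha-\rho)N/2$ i.i.d. Gaussian
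measurements of the $\epsilon N$-sparse vector $\mb x_{S^c}$. We use the
standard guarantee for $\ell_1$ minimization \cite[Chs.~6 and 9]{FR}: with
$m\ge c_1k\log(eN/k)$ Gaussian measurements, it stably recovers all
$k$-sparse vectors, except with probability $2e^{-c_2m}$, where $c_1,c_2>0$
are absolute constants. There are $e^{O(\epsilon\log(1/\epsilon))N}$ possible
sets $S$. For small $\epsilon$, the guarantee thus holds w.h.p. for all of
them, including $\hat S$.

Least squares then recovers $\mb x_{\hat S}$. By the inverse Wishart mean,
Markov's inequality and a union bound, w.h.p. all these matrices $\mb A_S$
have least singular value at least $2^{-N}$. Working with $N^2$ digits
therefore gives the stated accuracy.

3) Suppose that the decoder reads $P$ digits after the binary point, where we
may assume $N\le P\le\mathrm{poly}(N)$. Let $\ell$ be the least power of two
with $2^\ell\ge L\tau$. Then $\ell=O(\log\log N)$, with a constant depending
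only on $\theta$. Put
\[
J=2P,\qquad \Delta_j=\varepsilon2^{-j\ell^2},\qquad \sigma'=\Delta_J.
\]
Since $2^\ell\ge\tau^2$, we have $J\le2^{2^\ell}$. So $\mathcal I$ contains
the first $J$ runs of length $\ell$. Moreover
$\Delta_j/\Delta_{j+1}=2^{\ell^2}\le N$ for $j<J$ and large $N$, so
\eqref{eq:ladder} holds with noise level $\sigma'$.

Adding noise of level $\sigma'\le2^{-2P}$ leaves the decoder's input
unchanged w.h.p. Indeed, given $\mb x$, each real coordinate of $\mb A\mb x$
is Gaussian, with variance bounded below by a constant w.h.p. The probability
that one of them is within $N\sigma'$ of a multiple of $2^{-P}$ is
$O(N^2\sigma'2^P)=o(1)$. We may therefore work with this noise.

In a coordinate with $V\ne0$, the $j$th run contributes $\Delta_jU_j$, where
$U_j$ is uniform on a grid of side $Q=2^\ell$. Decompose each $U_j$ by
Lemma~\ref{lem:grid}, and condition on everything in the signal except the
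variables $Z_L$. The signal then has the form \eqref{eq:two}. Each $|T_j|$ is
binomial with mean $\rho(1-2L/Q)^2N=(\rho-o(1))N$. Put
$\eta=(\rho-\alpha)/2$. By Hoeffding's inequality and a union bound, w.h.p.
$|T_j|\ge M+\eta N$ for all $j$. So Proposition~\ref{prop} applies.

In the experiment with $\tilde{\mb x}$, condition on $\mb A$, on the noise,
and on all parts of the signal except the projection of $\bs\zeta_1$ on
$\ker\mb A_{T_1}$. This determines the measurements. The projection is still
Gaussian with variance $\Gamma^2$ in each of at least $\eta N$ dimensions. A
centered ball has at least the Gaussian measure of any of its translates.
Hence every estimator has, w.h.p.,
\[
\MSE(\hat{\mb x},\tilde{\mb x})\ge\eta\Gamma^2\Delta_1^2/2>4\Delta_1^2.
\]
Proposition~\ref{prop} with $D=\Delta_1^2\ge\sigma'^2$ now shows that the
decoder's error on $\mb x$ exceeds $\Delta_1^2$ w.h.p. Finally,
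$\Delta_1^2=\varepsilon^24^{-\ell^2}\ge\exp(-C(\log\log N)^2)$ for large $N$.
\end{IEEEproof}

Thus, if success means $\MSE\le N^{-\epsilon}$ for some fixed $\epsilon>0$,
the threshold without computational limits is $0$ and the polynomial-time
threshold is $\rho$. For $\rho=1$, no efficient decoder succeeds at any
undersampling rate, although the prior has information dimension zero.

\section{Conclusion}

Under subexponential LWE, state evolution of CB-AMP gives the exact limit of
efficient recovery from i.i.d. complex Gaussian measurements in two settings.
For finely quantized log-concave priors of compact support, with vanishing
but at least inverse-polynomial noise, it gives the optimal mean square
error. For the fixed singular priors \eqref{eq:prior} without noise, it gives
the optimal threshold for polynomially small error. Both settings contain a
hard phase. It remains open to prove a constant error bound inside the hard
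phase of a prior that does not depend on $N$, and in particular to treat the
Bernoulli-Gaussian prior.

\begin{thebibliography}{99}

\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing
algorithms for compressed sensing,'' \textit{Proc. Natl. Acad. Sci.},
vol.~106, 2009.

\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on
dense graphs, with applications to compressed sensing,'' \textit{IEEE Trans.
Inf. Theory}, vol.~57, 2011.

\bibitem{MAYB} A.~Maleki, L.~Anitori, Z.~Yang, and R.~G. Baraniuk,
``Asymptotic analysis of complex LASSO via complex approximate message
passing (CAMP),'' \textit{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Meng} X.~Meng, S.~Wu, L.~Kuang, and J.~Lu, ``Concise derivation of
complex Bayesian approximate message passing via expectation propagation,''
arXiv preprint, Sep. 2015.

\bibitem{Krz} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun, and
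L.~Zdeborov\'a, ``Probabilistic reconstruction in compressed sensing:
Algorithms, phase diagrams, and threshold achieving matrices,'' \textit{J.
Stat. Mech.}, 2012.

\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Optimal phase transitions in compressed
sensing,'' \textit{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{Jeon} C.~Jeon, R.~Ghods, A.~Maleki, and C.~Studer, ``Optimality of
large MIMO detection via approximate message passing,'' in \textit{Proc. IEEE
ISIT}, 2015.

\bibitem{DJM} D.~L. Donoho, A.~Javanmard, and A.~Montanari,
``Information-theoretically optimal compressed sensing via spatial coupling
and approximate message passing,'' \textit{IEEE Trans. Inf. Theory}, vol.~59,
2013.

\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error
of general first order methods,'' in \textit{Proc. COLT}, 2020.

\bibitem{Li} Z.~Li, ``Almost sharp equivalence between approximate message
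passing and low-degree polynomials,'' arXiv:2609.06988, 2026.

\bibitem{FJSW} D.~Fu, C.~Jones, Y.~Sohn, and A.~S. Wein, ``Degree-$o(n)$
optimality of approximate message passing,'' arXiv:2611.35830, 2026.

\bibitem{GZ} D.~Gamarnik and I.~Zadik, ``High dimensional linear regression
using lattice basis reduction,'' in \textit{Proc. NeurIPS}, 2018.

\bibitem{Regev} O.~Regev, ``On lattices, learning with errors, random linear
codes, and cryptography,'' \textit{J. ACM}, vol.~56, 2009.

\bibitem{BRST} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang, ``Continuous
LWE,'' in \textit{Proc. STOC}, 2021.

\bibitem{GVV22} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, ``Continuous LWE is
as hard as LWE \& applications to learning Gaussian mixtures,'' in
\textit{Proc. FOCS}, 2022.

\bibitem{SZB} M.~J. Song, I.~Zadik, and J.~Bruna, ``On the cryptographic
hardness of learning single periodic neurons,'' in \textit{Proc. NeurIPS},
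2021.

\bibitem{GVV24} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, ``Sparse linear
regression and lattice problems,'' in \textit{Proc. TCC}, 2024.

\bibitem{DG} T.~R. Dean and A.~J. Goldsmith, ``Physical-layer cryptography
through massive MIMO,'' \textit{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{MT} A.~Montanari and D.~Tse, ``Analysis of belief propagation for
non-linear problems: The example of CDMA (or: How to prove Tanaka's
formula),'' in \textit{Proc. IEEE ITW}, 2006.

\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction
for random linear estimation with Gaussian matrices is exact,'' \textit{IEEE
Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{PRS} C.~Peikert, O.~Regev, and N.~Stephens-Davidowitz,
``Pseudorandomness of Ring-LWE for any ring and modulus,'' in \textit{Proc.
STOC}, 2017.

\bibitem{GKPV} S.~Goldwasser, Y.~T. Kalai, C.~Peikert, and V.~Vaikuntanathan,
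``Robustness of the learning with errors assumption,'' in \textit{Proc. ICS},
2010.

\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``A
pseudorandom generator from any one-way function,'' \textit{SIAM J. Comput.},
vol.~28, 1999.

\bibitem{Peikert} C.~Peikert, ``An efficient and parallel Gaussian sampler
for lattices,'' in \textit{Proc. CRYPTO}, 2010.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inf.
Theory}, vol.~51, 2005.

\bibitem{KMCP} V.~T. Kunde, A.~Mirri, J.-F. Chamberland, and E.~Paolini,
``Complex approximate message passing with non-separable denoising,''
arXiv:2604.21115, 2026.

\bibitem{Villani} C.~Villani, ``A short proof of the `concavity of entropy
power','' \textit{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{FR} S.~Foucart and H.~Rauhut, \textit{A Mathematical Introduction to
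Compressive Sensing}. Birkh\"auser, 2013.

\end{thebibliography}

\end{document}
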